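\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Linear Delivery for Cross Resolvable Designs From Affine Geometries: Quadratic or Exponential Gain, Depending on the Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Katyal, Muralidhar and Rajan built a multi-access coded caching scheme from the hyperplanes of $\F_q^m$. Each user reads two caches, and the coding gain is $4$ for all $m$ and $q$. We keep their network and placement, with at least as many files as users, and ask for the largest gain of a zero-error linear delivery. The answer depends on the field in which the server computes. If this field has the characteristic of $\F_q$, the optimal gain is exactly $\binom{m+2}{2}$ for $q\ge4$, and it is $m^2/2+O(m)$ for $q=2,3$. Over any fixed finite field of another characteristic the optimal gain grows exponentially with $m$, and it is at most $4q^{\lceil3m/4\rceil}$. Exponential gain needs no increase in subpacketization. For the Sylvester--Hadamard design on $v$ points, binary linear delivery thus has gain $O(\log^2v)$, while ternary linear delivery from the same caches reaches $\Omega(v^{0.27})$.
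\end{abstract}

\section{INTRODUCTION}
Coded caching \cite{MaN} uses content stored in advance to let one transmission serve several users. Most schemes with small subpacketization are described by a placement delivery array (PDA) \cite{YCTC}. In such a scheme each transmission is a sum of packets, and each user that it serves knows all the summands but one. In the multi-access model of \cite{HKD} a user reads several caches.

In \cite{KMR}, multi-access networks and their placements are obtained from cross resolvable designs (CRDs). The infinite families studied there come from affine planes, affine geometries and Hadamard matrices. They serve many users with few subfiles, but their coding gain stays at $4$ as the design grows.

Later work raised the gain by changing the system. In \cite{MKR} a user reads more caches, and in \cite{MR,DR} other designs are used. The authors of \cite{CWEC} identify CRDs with orthogonal arrays and lower the rate by choosing the array, with a PDA delivery. Placements from projective geometries appear in \cite{CKSM}, again with PDA deliveries. Optimal rates are known for the combinatorial topology under uncoded placement \cite{BE}, and for one fixed placement on the cyclic topology \cite{WWCC}. For the affine placement of \cite{KMR} we know of no earlier converse and no delivery with gain above $4$.

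This paper asks how much gain that placement supports. Once the caches are filled, delivery is an index coding problem \cite{BBJK}. Lubetzky and Stav \cite{LS}, following Alon \cite{Alon}, constructed index coding problems whose optimal linear rate depends strongly on the field. Haviv \cite{Haviv} bounded the corresponding rank for generalized Kneser graphs. These works use the polynomials of Frankl and Wilson \cite{FW}, and so do we. We show that the whole delivery problem of \cite{KMR} can be covered by such graphs, and we prove a converse that is exact in the characteristic of the geometry for $q\ge4$.

\subsection{Multi-access Coded Caching - System Model}
A server holds files $W_1,\dots,W_N$ and broadcasts over a noiseless link to $K$ users. There are $b$ caches, each of size $M$ files, and each user reads $z$ of them. The caches are filled first. Each user $U$ then announces a demand $d_U$, and must recover $W_{d_U}$ without error from the broadcast and its caches. The rate $R$ is the worst-case length of the broadcast, measured in files. We assume $N\ge K$ throughout; only the converses need this.

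\subsection{The Katyal-Muralidhar-Rajan (KMR) Scheme}
Let $q$ be a power of a prime $p$, let $m\ge2$, and put $X=\F_q^m$ and $v=q^m$. Each file $W_n$ is cut into equal subfiles $W_{n,x}$, $x\in X$. There is one cache for each affine hyperplane $H$ of $X$, and it stores $W_{n,x}$ for all $n$ and all $x\in H$. There is one user $U=\{H,H'\}$ for each pair of non-parallel hyperplanes. Thus $z=2$, $M/N=1/q$, and
$$b=\frac{q(q^m-1)}{q-1},\qquad K=\frac{q^3(q^m-1)(q^{m-1}-1)}{2(q-1)^2}.$$
The case $m=2$ is the affine plane over $\F_q$. The case $q=2$ is the design of the Sylvester--Hadamard matrix of order $v$.

User $U$ knows the subfiles indexed by $Y_U=H\cup H'$. We call a pair $(U,x)$ with $x\notin Y_U$ a \emph{request}, and write $\mathcal Q$ for the set of requests. Then $|\mathcal Q|=Kv(1-1/q)^2$. The KMR scheme serves four requests with each transmission.

\subsection{Comparing different deliveries}
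Let $\F$ be a finite field, and let $\ell$ denote its characteristic. In a \emph{linear delivery over $\F$}, each subfile is a vector in $\F^L$ for some $L$. For each demand vector the server sends at most $T$ symbols, each an $\F$-linear function of the library. Longer subfiles are handled by repeating the scheme. The subpacketization level is $Lv$, the rate is $R=T/(Lv)$, and the \emph{gain} is
\begin{equation}\label{eq:gain}
g=\frac{L|\mathcal Q|}{T}=\frac{K(1-1/q)^2}{R}.
\end{equation}
For a PDA this is the average number of users served per transmission. Let $g_\F(m,q)$ be the supremum of the gains of all linear deliveries over $\F$, with $L$ arbitrary.

\subsection{Contributions}
For the network and placement just described, we prove the following.
\begin{itemize}
\item If $\ell\ne p$, then $g_\F(m,q)$ is exponential in $m$ (Theorem~\ref{thm:exp}). It is $\Omega(1.207^m)$ for $p=2$ and $\Omega((4/3)^m)$ for $p=3$. For $p\ge5$ it is $\Omega((4/3)^{m/\ell})$, and $\Omega((4/3)^m)$ for infinitely many $m$. Keeping the subpacketization level at $v$ costs at most a factor $O(m)$ in these bounds.
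\item If $\ell=p$, then $g_\F(m,q)=\binom{m+2}{2}$ for $q\ge4$, and $\binom{m+1}{2}\le g_\F(m,q)\le\binom{m+2}{2}$ for $q=2,3$. The same holds for the best PDA delivery (Theorem~\ref{thm:own}). For the planes over $\F_q$ with $q\ge4$ this optimum is $6$.
\item If $\ell\ne p$, then $g_\F(m,q)\le4q^{\lceil3m/4\rceil}$ (Theorem~\ref{thm:upper}). Together with Theorem~\ref{thm:own}, this shows that for $m\ge12$ no linear delivery beats the per-user rate of the Maddah-Ali--Niesen (MaN) scheme with the same $b$ and $M/N$.
\end{itemize}
Section~\ref{sec:seeds} builds codes for small sets of requests, and Section~\ref{sec:scheme} turns them into full deliveries. The converses are in Section~\ref{sec:limits} and the comparisons in Section~\ref{sec:comp}. Section~\ref{sec:disc} lists what remains open. The Appendix verifies the delivery algorithm.

\section{SEEDS}\label{sec:seeds}
The following is the fitting-matrix condition of \cite{BBJK}, applied to a set of requests.

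\begin{defn}
A \emph{seed} over $\F$ consists of distinct requests $(U_i,x_i)$, $1\le i\le s$, and a matrix $A\in\F^{s\times s}$ such that
\begin{itemize}
\item $A_{ii}\ne0$ for all $i$, and
\item if $j\ne i$ and $A_{ij}\ne0$, then $x_j\in Y_{U_i}$.
\end{itemize}
Its \emph{gain} is $s/\operatorname{rank}A$. A seed whose matrix is all ones is a \emph{clique}. A clique has gain $s$ over every field.
\end{defn}

\begin{exmp}
For $a,a'\in\{0,1\}$, pair the point $(a,a',0,\dots,0)$ with the hyperplanes $y_1=1-a$ and $y_2=1-a'$. These four requests form a clique, as in a transmission of the KMR scheme.
\end{exmp}

\begin{exmp}\label{ex:five}
Let $q$ be odd, $m\ge6$ and $\F=\F_2$. For each $5$-subset $S$ of $[m]$, pair its indicator vector $x_S\in X$ with the hyperplanes
$$\sum_{i\in S}y_i=3\qquad\text{and}\qquad\sum_{i\notin S}y_i=4.$$
Neither contains $x_S$, because $q$ is odd. Put $A_{SS'}=|S\cap S'|\bmod2$. The diagonal entries are $1$. An off-diagonal entry is nonzero only if $|S\cap S'|$ is $3$ or $1$, and then $x_{S'}$ lies on the first or the second hyperplane respectively. Since $A$ is a Gram matrix of vectors in $\F_2^m$, its rank is at most $m$. The gain is at least $\binom m5/m$.
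\end{exmp}

Let $G$ be the group of invertible affine maps of $X$. It permutes the requests and preserves incidence. So the image of a seed under an element of $G$ is a seed with the same matrix.

\begin{lem}\label{lem:trans}
$G$ is transitive on $\mathcal Q$.
\end{lem}
\begin{IEEEproof}
Given a request, translate its point to $0$. Its hyperplanes then have equations $u\cdot y=1$ and $u'\cdot y=1$. They are not parallel, so $u$ and $u'$ are linearly independent. A linear change of coordinates turns the equations into $y_1=1$ and $y_2=1$.
\end{IEEEproof}

\subsection{Cliques}
The second clique below is a deformation of the principal lattice for quadratic interpolation \cite{CY}. The deformation keeps the two hyperplanes of each user non-parallel.

\begin{lem}\label{lem:clique}
For every $q$ there is a clique of size $\binom{m+1}2$. For $q\ge4$ there is a clique of size $\binom{m+2}2$.
\end{lem}
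\begin{IEEEproof}
Identify $X$ with $\{y\in\F_q^{m+1}:\sum_iy_i=c\}$, where the coordinates are indexed modulo $m+1$ and $c$ is a constant. Write $e_i$ for the unit vectors and $\mathbf 1$ for their sum. The equations $a\cdot y=0$ and $a'\cdot y=0$ define a user whenever $a,a',\mathbf 1$ are linearly independent. Since $m+1\ge3$, the equations $y_i=0$ and $y_j=0$ define a user $U_{ij}$ for $i\ne j$.

For the first claim take $c=2$ and pair the point $e_i+e_j$ with $U_{ij}$. Among these points, it is the only one with $y_iy_j\ne0$. This gives a clique.

For the second claim take $c=1$. As $q\ge4$, there is $\lambda\notin\{0,1\}$ with $2\lambda\ne1$. For $i\ne j$ choose $\lambda_{ij}\in\{\lambda,1-\lambda\}$ so that $\lambda_{ij}+\lambda_{ji}=1$ and $\lambda_{i,i+1}=\lambda$. Consider the $\binom{m+2}2$ points
$$e_i\qquad\text{and}\qquad x_{ij}=x_{ji}=\lambda_{ij}e_i+\lambda_{ji}e_j.$$
Pair $x_{ij}$ with $U_{ij}$. Again it is the only one of these points with $y_iy_j\ne0$. Pair $e_i$ with the hyperplanes
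$$y_i=0\qquad\text{and}\qquad y_i-\sum_{j\ne i}\frac{\lambda_{ij}}{\lambda_{ji}}\,y_j=0.$$
Neither contains $e_i$. The second contains $x_{ij}$ for every $j\ne i$, and the first contains all the remaining points. The ratios $\lambda_{ij}/\lambda_{ji}$ for $j=i+1$ and $j=i-1$ are $\lambda/(1-\lambda)$ and $(1-\lambda)/\lambda$. They differ because $2\lambda\ne1$. Hence the two coefficient vectors and $\mathbf1$ are independent, and the hyperplanes form a user.
\end{IEEEproof}

\subsection{Seeds From Subsets}
We now generalize Example~\ref{ex:five}. The rank estimate below is the inclusion-matrix argument of \cite{FW}; see also \cite[Lemma 4.2]{Haviv}.

\begin{lem}\label{lem:subsets}
Let $0\le t<w<m$, and let $c_1,c_2$ be integers not divisible by $p$. Let $\varphi$ be a rational polynomial of degree at most $t$ that takes integer values on the integers. Suppose that $\ell\nmid\varphi(0)$, and that $\ell\mid\varphi(j)$ for all $j\in[w]$ with $j\not\equiv c_1,c_2\pmod p$. Then there is a seed over $\F$ with $\binom mw$ requests and gain at least $\binom mw/\binom mt$.
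\end{lem}
\begin{IEEEproof}
For each $w$-subset $S$ of $[m]$, pair its indicator vector $x_S$ with the hyperplanes
$$H_S:\ \sum_{i\in S}y_i=w-c_1,\qquad H'_S:\ \sum_{i\notin S}y_i=c_2.$$
Their coefficient vectors have disjoint nonempty supports, so they are not parallel. Let $S'$ be a $w$-subset and put $j=|S\setminus S'|=|S'\setminus S|$. Then $x_{S'}\in H_S$ if and only if $j\equiv c_1\pmod p$, and $x_{S'}\in H'_S$ if and only if $j\equiv c_2\pmod p$. In particular $x_S$ lies on neither, so we have $\binom mw$ distinct requests. By the hypotheses on $\varphi$, the integer matrix $A_{SS'}=\varphi(|S\setminus S'|)$, reduced modulo $\ell$, makes them a seed.

For $J\subseteq[m]$ let $\iota_J$ be the row vector whose entry at $S'$ is $1$ if $J\subseteq S'$ and $0$ otherwise. The entry $A_{SS'}$ is a polynomial of degree at most $t$ in $|S\cap S'|$, and
$$\binom{|S\cap S'|}{k}=\sum_{J\subseteq S,\ |J|=k}\iota_J(S').$$
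So each row of $A$ is a rational combination of the $\iota_J$ with $|J|\le t$. For such $J$,
$$\sum_{J'\supseteq J,\ |J'|=t}\iota_{J'}=\binom{w-|J|}{t-|J|}\iota_J,$$
and the coefficient on the right is nonzero. Hence $A$ has rank at most $\binom mt$ over $\mathbb Q$. Reduction modulo $\ell$ cannot raise the rank, since vanishing minors stay zero.
\end{IEEEproof}

Put $\kappa=2$ if $p=2$, and $\kappa=3$ if $p$ is odd.

\begin{lem}\label{lem:poly}
Let $\ell\ne p$, $t\ge0$ and $w=\kappa(t+1)-1$. If $p\ge5$, assume that $t+1$ is a power of $\ell$. Then $\varphi,c_1,c_2$ as in Lemma~\ref{lem:subsets} exist.
\end{lem}
\begin{IEEEproof}
Let $P>t$ be a power of $\ell$. For every integer $n$ we have $(1+\xi)^{n+P}=(1+\xi)^n(1+\xi^P)$ in $\F_\ell[[\xi]]$. So $\binom nt\bmod\ell$ depends only on $n\bmod P$.

Suppose $p\in\{2,3\}$, so that $\kappa=p$. Choose an integer $p'$ with $pp'\equiv1\pmod P$, and put
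$$\varphi(j)=\binom{p'j-1}{t},\qquad c_1=1,\qquad c_2=p-1.$$
Then $\varphi(0)=(-1)^t$. If $j\in[w]$ and $j\not\equiv c_1,c_2\pmod p$, then $j=pi$ with $1\le i\le t$. Thus $\varphi(j)\equiv\binom{i-1}t=0\pmod\ell$.

Suppose $p\ge5$. Take $P=t+1$ and the Frankl--Wilson polynomial $\varphi(j)=\binom{j-1}t$, as in \cite[Proposition 4.5]{Haviv}. It equals $(-1)^t$ at $0$ and vanishes at $1,\dots,P-1$. By periodicity it is nonzero modulo $\ell$ only at multiples of $P$. The multiples in $[w]=[3P-1]$ are $c_1=P$ and $c_2=2P$, and $p$ divides neither.
\end{IEEEproof}

The next seed is better than Lemma~\ref{lem:subsets} gives in the same dimension. The idea of comparing the $E_8$ roots with their reduction modulo $2$ is taken from \cite{LMMOR}.

\begin{exmp}\label{ex:e8}
Let $q=2$ and $m=16$, and let $\ell$ be odd. In the $E_8$ lattice $\Lambda$ choose one root from each of the $120$ opposite pairs. Their Gram matrix $B$ has rank at most $8$, diagonal entries $2$, and other entries in $\{0,\pm1\}$. Identify $\Lambda/2\Lambda$ with $\F_2^8$. The images $\bar\alpha$ of the chosen roots are distinct, since their differences have squared length at most $6$, while nonzero vectors of $2\Lambda$ have squared length at least $8$.

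The hyperplane $H_\alpha=\{y:\langle\alpha,y\rangle\equiv1\bmod2\}$ misses $\bar\alpha$, and it contains $\bar\beta$ whenever $B_{\alpha\beta}=\pm1$. Pair the point $(\bar\alpha,\bar\alpha')$ with $H_\alpha\times\F_2^8$ and $\F_2^8\times H_{\alpha'}$. A nonzero off-diagonal entry of $B\otimes B$ has a factor $\pm1$, so $B\otimes B$ makes these requests a seed. Its gain is at least $120^2/8^2=225$.
\end{exmp}

\section{PROPOSED SCHEME}\label{sec:scheme}
\subsection{Placement Phase}
The placement is that of the KMR scheme. The field need not be chosen at this stage. Caches hold whole subfiles, so at delivery time the server and the users can all rewrite each subfile as a string over $\F$ by one agreed injective map. The relative overhead tends to zero as the subfiles grow.

\subsection{Delivery Phase}
Fix a seed with $s$ requests and a matrix $A$ of rank $\rho$. Let $A_0$ consist of $\rho$ rows of $A$ that span its row space. Fix also $L$ and a list $\sigma_1,\dots,\sigma_h$ of elements of $G$. The server runs \textbf{Algorithm 1}. The Appendix shows that every user decodes.

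\begin{algorithm}
\caption{Delivery from a seed}
\begin{algorithmic}[1]
\State Give each request $(U,x)$ a queue holding the $L$ symbols of $W_{d_U,x}$.
\For{$n=1$ to $h$}
\For{$i=1$ to $s$}
\State Remove the first symbol from the queue of $(\sigma_nU_i,\sigma_nx_i)$ and call it $\omega_i$. If that queue is empty, put $\omega_i=0$.
\EndFor
\State \textbf{Transmit} the $\rho$ symbols $A_0(\omega_1,\dots,\omega_s)^{\mathsf T}$.
\EndFor
\State \textbf{Transmit} uncoded every symbol left in a queue.
\end{algorithmic}
\end{algorithm}

The list is chosen by the usual fractional and integral covering arguments, as in \cite{Lov}.

\begin{lem}\label{lem:cover}
If there is a seed of gain $\gamma$ over $\F$, then there are linear deliveries over $\F$
\begin{enumerate}
\item with gain $\gamma$ and $L=s|G|/|\mathcal Q|$, and
\item with gain at least $\gamma/(2+\ln\gamma)$ and $L=1$.
\end{enumerate}
\end{lem}
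\begin{IEEEproof}
For 1), list every element of $G$ once. By Lemma~\ref{lem:trans}, each request occurs in exactly $L$ rounds. No symbol is left over, so $T=|G|\rho$, and \eqref{eq:gain} gives $g=s/\rho=\gamma$.

For 2), choose $h=\lceil(|\mathcal Q|/s)\ln\gamma\rceil$ elements of $G$ independently and uniformly. By Lemma~\ref{lem:trans}, a given request occurs in no round with probability $(1-s/|\mathcal Q|)^h\le1/\gamma$. So some list leaves at most $|\mathcal Q|/\gamma$ symbols for the last step. Since $\rho=s/\gamma\le|\mathcal Q|/\gamma$, this list has
$$T\le h\rho+\frac{|\mathcal Q|}\gamma\le\frac{|\mathcal Q|}\gamma(2+\ln\gamma).$$
\end{IEEEproof}

\begin{thm}\label{thm:exp}
Let $\ell\ne p$, $t\ge0$ and $w=\kappa(t+1)-1<m$. If $p\ge5$, assume that $t+1$ is a power of $\ell$. Then
\begin{equation}\label{eq:ratio}
g_\F(m,q)\ge\binom mw\Big/\binom mt.
\end{equation}
Consequently, for $\ell\ne p$ and with absolute implied constants,
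$$g_\F(m,q)=\begin{cases}
\Omega\big((\tfrac{1+\sqrt2}2)^m\big)&\text{if }p=2,\\[2pt]
\Omega\big((4/3)^m\big)&\text{if }p=3,\\[2pt]
\Omega\big((4/3)^m\big)&\text{if }p\ge5,\ m=9\ell^k,\\[2pt]
\Omega\big((4/3)^{m/\ell}\big)&\text{if }p\ge5.
\end{cases}$$
Each of these bounds, divided by $m+2$, is achieved with subpacketization level $v$.
\end{thm}
\begin{IEEEproof}
Lemmas~\ref{lem:subsets}, \ref{lem:poly} and \ref{lem:cover} give \eqref{eq:ratio}. The seed has gain $\gamma\le2^m$, so $2+\ln\gamma\le m+2$. The last claim therefore follows from part 2) of Lemma~\ref{lem:cover}.

Let $h_2$ be the binary entropy function. If $0<\alpha<1/\kappa$ is fixed and $t=\alpha m+O(1)$, Stirling's formula shows that the ratio in \eqref{eq:ratio} is $\Theta(2^{m(h_2(\kappa\alpha)-h_2(\alpha))})$. Take
$$(\alpha,\theta)=\begin{cases}\big((2-\sqrt2)/4,\ \sqrt2-1\big)&\text{if }\kappa=2,\\ (1/9,\ 1/2)&\text{if }\kappa=3.\end{cases}$$
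In both cases $\kappa\alpha=\theta/(1+\theta)$ and $\alpha=\theta^\kappa/(1+\theta^\kappa)$. Hence
$$2^{h_2(\kappa\alpha)-h_2(\alpha)}=\frac{(1+\theta)\,\theta^{-\kappa\alpha}}{(1+\theta^\kappa)\,\theta^{-\kappa\alpha}},$$
which is $(1+\sqrt2)/2$ for $\kappa=2$ and $4/3$ for $\kappa=3$. The first two cases follow with $t=\lfloor\alpha m\rfloor$, and the third with $t=\ell^k-1$.

For the fourth case we may assume $m\ge9$. Take the largest $k\ge0$ with $9\ell^k\le m$, so that $9\ell^k>m/\ell$. For $t=\ell^k-1$ the ratio in \eqref{eq:ratio} increases with $m$. It is thus at least its value in dimension $9\ell^k$.
\end{IEEEproof}

\section{Limits of Linear Delivery}\label{sec:limits}
Both converses rest on one lemma. It is a vector-linear form of the known inequality between the minrank of a graph and that of its complement \cite{Pee,LS}.

\begin{lem}\label{lem:conv}
Let $\E$ be an extension field of $\F$, and let $\mathcal V$ be an $\E$-vector space of functions $X\to\E$. Suppose that for each request $(U,x)$ some $f\in\mathcal V$ vanishes on $Y_U$ and has $f(x)\ne0$. Then $g_\F(m,q)\le\dim\mathcal V$.
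\end{lem}
\begin{IEEEproof}
Take a linear delivery and distinct demands. The subfiles $\omega_{U,x}=W_{d_U,x}$, $(U,x)\in\mathcal Q$, are then distinct parts of the library. Set all other subfiles to zero. The broadcast is $C\omega$ for a matrix $C$ over $\F$ with at most $T$ rows and $L|\mathcal Q|$ columns.

Suppose that $C\omega=0$ and that $\omega_{U',x'}=0$ whenever $x'\in Y_U$. Then $U$ sees the same data as for the all-zero library, so $\omega_{U,x}=0$ for all $x\notin Y_U$. This implication is an inclusion between the kernels of two matrices over $\F$. It therefore holds for $\omega\in(\E^L)^{\mathcal Q}$ as well.

For $f\in\mathcal V$ define $f\omega$ by $(f\omega)_{U,x}=f(x)\,\omega_{U,x}$. Let $f_1,\dots,f_D$ be a basis of $\mathcal V$, and consider the $\E$-linear map
$$\omega\longmapsto\big(C(f_1\omega),\dots,C(f_D\omega)\big).$$
If $\omega$ is in its kernel, then $C(f\omega)=0$ for all $f\in\mathcal V$. Given a request $(U,x)$, choose $f$ as in the hypothesis. The previous paragraph applies to $f\omega$ and gives $f(x)\,\omega_{U,x}=0$. So $\omega=0$. The map is thus injective, and $L|\mathcal Q|\le DT$.
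\end{IEEEproof}

\begin{thm}\label{thm:own}
Let $\ell=p$ and $N\ge K$. Then
$$\binom{m+1}2\le g_\F(m,q)\le\binom{m+2}2.$$
The upper bound is attained for $q\ge4$. For $q=2$ it can be lowered to $\binom{m+1}2+1$. The same statements hold for the best gain of a PDA delivery on this placement.
\end{thm}
\begin{IEEEproof}
Let $\E$ contain both $\F$ and $\F_q$, and let $\mathcal V$ consist of the polynomial functions of degree at most $2$. Its dimension is at most $\binom{m+2}2$. For $q=2$ we have $y_i^2=y_i$ on $X$, and the dimension is at most $1+m+\binom m2=\binom{m+1}2+1$. If $U$ consists of the hyperplanes $u\cdot y=c$ and $u'\cdot y=c'$, then $(u\cdot y-c)(u'\cdot y-c')$ vanishes exactly on $Y_U$. Lemma~\ref{lem:conv} gives the upper bounds. Lemmas~\ref{lem:clique} and \ref{lem:cover} give the lower bounds.

A delivery built from a clique is a PDA delivery. Conversely, a PDA delivery only adds and subtracts packets, so it is a linear delivery over every field, including $\F_p$.
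\end{IEEEproof}

In another characteristic these quadratic functions are not available, and we use additive characters. The set $\mathcal B$ below is a universal set of the kind studied in \cite{ABS}.

\begin{thm}\label{thm:upper}
Let $\ell\ne p$ and $N\ge K$. Then $g_\F(m,q)\le4q^{\lceil3m/4\rceil}$.
\end{thm}
\begin{IEEEproof}
Let $\E\supseteq\F$ contain a primitive $p$th root of unity, and let $\psi:\F_q\to\E^*$ be a nontrivial additive character. Split $[m]$ into sets $J_1,\dots,J_4$, each of size at least $\lfloor m/4\rfloor$. Let $\mathcal B$ be the set of $a\in\F_q^m$ that vanish on at least one $J_i$. Then $|\mathcal B|\le4q^{\lceil3m/4\rceil}$. Let $\mathcal V$ be spanned by the functions $\psi(a\cdot y)$, $a\in\mathcal B$.

Take a request $(U,x)$ with hyperplanes $u\cdot y=c$ and $u'\cdot y=c'$. Since $x$ lies on neither, we may scale the equations so that $\psi(u\cdot x-c)\ne1$ and $\psi(u'\cdot x-c')\ne1$. Let $a$ agree with $0$, $-u$, $-u'$ and $-u-u'$ on $J_1$, $J_2$, $J_3$ and $J_4$ respectively. Then $a$, $a+u$, $a+u'$ and $a+u+u'$ all lie in $\mathcal B$. Therefore
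$$f(y)=\psi(a\cdot y)\big(\psi(u\cdot y-c)-1\big)\big(\psi(u'\cdot y-c')-1\big)$$
belongs to $\mathcal V$. It vanishes on $Y_U$ and not at $x$, so Lemma~\ref{lem:conv} applies.
\end{IEEEproof}

\section{Performance Comparison}\label{sec:comp}
\subsection{Comparison with the KMR scheme for affine planes}
For $m=2$ we have $|G|=q^3(q+1)(q-1)^2=2|\mathcal Q|$. For $q\ge4$, the clique of size $6$ therefore needs $L=12$ in Lemma~\ref{lem:cover}. Table~\ref{tab:plane} shows that the rate falls by a third. By Theorem~\ref{thm:own}, no PDA delivery and no linear delivery in characteristic $p$ does better.

\begin{table}[h]
\caption{The affine plane over $\F_q$, $q\ge4$.}\label{tab:plane}
\centering\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}\hline
\textbf{Parameters}&\textbf{KMR Scheme}&\textbf{Proposed Scheme}\\\hline\hline
Subpacketization level&$q^2$&$12q^2$\\\hline
Rate $(R)$&$\frac{q(q+1)(q-1)^2}8$&$\frac{q(q+1)(q-1)^2}{12}$\\\hline
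Gain $(g)$&$4$&$6$\\\hline
\end{tabular}
\end{table}

\subsection{Comparison between fields}
Table~\ref{tab:fields} sets the converse of Theorem~\ref{thm:own} against gains achieved in another characteristic. The KMR gain is $4$ in every row. For odd $q$, XORs already give exponential gain, provided that a user may combine several transmissions. For $q=2$, XORs give at most $\binom{m+1}2+1=O(\log^2v)$. Since $\log_2\frac{1+\sqrt2}2>0.271$, ternary arithmetic then gives $\Omega(v^{0.27})$, even with subpacketization level $v$.

\begin{table}[h]
\caption{Optimal linear gain for the same caches over different fields.}\label{tab:fields}
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}\hline
$q$&$m$&\textbf{Char. $p$}&\textbf{Other field}&\textbf{Seed}\\\hline\hline
odd&$14$&$\le120$&$\ge143$ over $\F_2$&$t=1$\\\hline
odd&$18$&$\le190$&$\ge476$ over $\F_2$&$t=1$\\\hline
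odd&$36$&$\le703$&$\ge84146$ over $\F_2$&$t=3$\\\hline
$2$&$16$&$\le137$&$\ge225$ over $\F_3$&Example~\ref{ex:e8}\\\hline
$2$&$32$&$\le529$&$\ge780$ over $\F_3$&$t=4$\\\hline
$2$&$64$&$\le2081$&$\ge316000$ over $\F_3$&$t=9$\\\hline
\end{tabular}
\end{table}

\subsection{Comparison with the MaN scheme}
In \cite{KMR} schemes are compared by their per-user rate $R/K$, at equal $b$ and $M/N$. For the MaN scheme this is $(q-1)^2/\big(q(q^m+q-2)\big)$. By \eqref{eq:gain}, a delivery of gain $g$ has a smaller per-user rate exactly when
$$g>q^{m-1}+1-2/q.$$
Gain $6$ meets this condition for the planes of orders $4$ and $5$, where gain $4$ does not. For $m\ge12$, both $\binom{m+2}2$ and $4q^{\lceil3m/4\rceil}$ are at most $q^{m-1}$. By Theorems~\ref{thm:own} and \ref{thm:upper}, no linear delivery over any finite field then meets the condition. The advantage that remains is the subpacketization level, which is $\binom b{b/q}$ for the MaN scheme.

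\section{Discussion}\label{sec:disc}
For fixed $q$ and $\F$, the optimal linear gain of the affine placement is $\Theta(\log^2v)$ when $\F$ has the characteristic of the geometry, and $v^{\Theta(1)}$ when it does not. PDA deliveries always fall in the first regime, so they lose a power of $v$ on this placement.

These results concern one placement, and the separation appears only in large designs. If the placement may be chosen freely, polynomial gain with linear subpacketization was already known \cite{STD}.

Several points remain open. We have not determined the exponent for $\ell\ne p$, the exact optimum for $\ell=p$ and $q\le3$, or whether the planes admit a gain above $6$ for $\ell\ne p$. Our converses do not cover nonlinear deliveries. They also do not cover non-Desarguesian planes or other Hadamard matrices.

\appendix
\begin{center}\textbf{Correctness of Algorithm 1}\end{center}
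\begin{lem}
For every demand vector, every user recovers its file.
\end{lem}
\begin{IEEEproof}
The order in which symbols leave the queues depends only on the seed, on $L$ and on the list $\sigma_1,\dots,\sigma_h$. So all users know it. A user $U$ reads $W_{d_U,x}$ from its caches when $x\in Y_U$. Every other symbol of its file starts in the queue of a request $(U,x)$. If the symbol stays there, it is sent uncoded.

Otherwise it is $\omega_i$ in some round $n$, with $U=\sigma_nU_i$. Row $i$ of $A$ is a combination of the rows of $A_0$, so $U$ can compute
$$A_{ii}\,\omega_i+\sum_{j\ne i}A_{ij}\,\omega_j.$$
If $j\ne i$ and $A_{ij}\ne0$, then $x_j\in Y_{U_i}$, and hence $\sigma_nx_j\in Y_U$. The symbol $\omega_j$ is either a padding zero or part of a subfile indexed by $\sigma_nx_j$. In both cases $U$ knows it. So $U$ subtracts the sum and divides by $A_{ii}\ne0$.
\end{IEEEproof}

\end{document}
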